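\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{{\mathbf{x}}}
\newcommand{\y}{{\mathbf{y}}}
\newcommand{\X}{{\mathbf{X}}}
\newcommand{\hatX}{{\mathbf{\hat X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\title{The constant term in the rate--distortion--perception\\ coding theorem for regular infinite-alphabet sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{theis2021} showed that stochastic, variable-length codes approach the \textit{rate--distortion--perception function} $R$ while meeting the constraints at every data point. We determine the smallest entropy of such a code for $N$ data points, up to an error that vanishes for the whole block. Under regularity conditions it equals $NR+\frac12\ln(2\pi NV)-\gamma+o(1)$ nats, where $V$ is a conditional information variance and $\gamma$ is Euler's constant. For squared error, perfect realism and nontrivial distortion levels, the conditions hold for scalar Gaussian sources and for every bounded source with infinite support. They exclude finite alphabets. Our converse improves on the sphere-covering bound and shows that no codebook beats a well-chosen Poisson codebook by more than $o(1)$ nats. It also yields the distortion of the best fixed-rate quantizer of an i.i.d.\ Gaussian source to within $o(1/N)$.
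\end{abstract}

\section{Introduction}

A lossy compressor is judged by its rate, by its distortion, and increasingly by the realism of its outputs. \citet{blau2019} combined the three criteria in the \textit{rate--distortion--perception function} (RDPF), and \citet{theis2021} gave this function an operational meaning. Their coding theorem permits arbitrary constraints on the joint law of a data point and its reconstruction, and it enforces them at each position of a block. The code behind it has no structure at all. The encoder picks one entry from a shared Poisson process of candidates \citep{li2018}. It is natural to ask whether such a code is only a device of proof or is in fact the best way to compress.

The answer lies in the \textit{redundancy}, the amount by which the entropy of the best code for $N$ data points exceeds $NR$. The bounds of \citet{theis2021} place it between $0$ and $\ln N+O(1)$ nats. Much more is known about related problems. The coefficient of $\ln N$ has been studied for distortion constraints by \citet{zhang1997}, \citet{yang1999} and \citet{sriramu2026}, and was found in great generality by \citet{fan2026}. \citet{sriramu2024} found it for the exact simulation of a memoryless channel. \citet{flamich2026} characterize variable-length lossy coding at every block length up to an additive constant, and \citet{li2026} found the best constant in one-shot bounds that depend only on the mutual information.

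For a given source, these results leave a bounded term undetermined, and that term decides our question. Sphere-covering converses assume that the cells of a code can be perfect balls that neither overlap nor leave holes. Balls around random codewords do both. Already in the high-resolution bounds of \citet{zador1982}, the two pictures differ by $1-\gamma$ nats per block in high dimension, where $\gamma=0.577\ldots$ is Euler's constant. We are not aware of an earlier result that closes this gap in lossy compression, even for a Gaussian source without a realism constraint.

We show that the random picture is the correct one. For problems that are regular in the sense of Definition~\ref{def:regular}, the smallest entropy is
\begin{align}
    NR+\tfrac12\ln(2\pi NV)-\gamma+o(1),
    \label{eq:main}
\end{align}
where $V$ is the variance of the information density given the reconstruction. With squared error and perfect realism, this covers the scalar Gaussian source and all bounded sources in $\mathbb{R}^M$ with infinite support, at all nontrivial distortion levels. No density is required. Finite alphabets are not covered.

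The converse lets the data move under a Markov chain that preserves its law and follows the scores of the codewords. This viewpoint comes from the theory of competing particle systems \citep{liggett1978,ruzmaikina2005}, in which particles move independently. The scores of an arbitrary codebook do not, but we show that those near the top cannot be negatively correlated. This step is in the spirit of Talagrand's positivity principle for spin glasses \citep{talagrand2003}, and it allows us to apply the inequality of \citet{slepian1962}.

Section~\ref{sec:preliminaries} contains the definitions and Section~\ref{sec:redundancy} the proof of Equation~\ref{eq:main}. In Section~\ref{sec:fixed} we apply the same converse to fixed-rate deterministic quantizers of a Gaussian source.

\section{Preliminaries}
\label{sec:preliminaries}

The source $\X\sim P_\X$ and the reconstruction $\hatX$ take values in Polish spaces $\mathcal{X}$ and $\mathcal{Y}$. Information is measured in nats, and $\varphi_v$ denotes the density of $\cN(0,v)$. The first two definitions follow \citet{theis2021}.

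\begin{definition}
    Given functions $D_i$ of joint laws and levels $\theta_i$, a law $P_{\X,\hatX}$ with first marginal $P_\X$ is \textit{feasible} if $D_i[P_{\X,\hatX}]\le\theta_i$ for all $i$. The \textit{information rate function} (IRF) $R(\bm\theta)$ is the infimum of $I[\X,\hatX]$ over feasible laws.
\end{definition}

The RDPF corresponds to the constraints $\E[d(\X,\hatX)]\le\theta_d$ and $D[P_\X,P_\hatX]\le\theta_D$. \textit{Perfect realism} is the constraint $P_\hatX=P_\X$.

\begin{definition}
    Let $\X^N$ be i.i.d.\ with marginal $P_\X$. A \textit{code} consists of a shared random variable $U$ independent of $\X^N$, a message $K=f(\X^N,U)\in\mathbb{N}_0$, and a reconstruction $\hatX^N=g(K,U)$. We write $H_N(\bm\theta)$ for the infimum of $H[K\mid U]$ over codes for which $P_{\X_n,\hatX_n}$ is feasible for every $n$.
\end{definition}

The coding theorem of \citet{theis2021} states that $H_N(\bm\theta)/N\to R(\bm\theta)$. To say more we need some assumptions.

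\begin{definition}
    \label{def:regular}
    Let $P$ be a feasible law of the form
    \begin{align}
        P(dx,dy)=\nu_y(dx)P_\hatX(dy),\qquad \nu_y(dx)=e^{\imath(x,y)}P_\X(dx),
        \label{eq:P}
    \end{align}
    where $\imath\in L^2(P)$ is real-valued and continuous and $\nu_y$ is a probability measure for every $y\in\mathcal{Y}$. With $(\X,\hatX)\sim P$, let
    \begin{align}
        V=\E\big[\operatorname{Var}[\imath(\X,\hatX)\mid\hatX]\big].
    \end{align}
    The problem is \textit{regular} if there is such a $P$ with the following properties.
    \begin{enumerate}
        \item[(R1)] \textit{Optimality.} Every feasible law $Q$ has $\imath\in L^1(Q)$ and $\E_Q[\imath]\ge\E_P[\imath]$.
        \item[(R2)] \textit{Identifiability.} If $Q_j$ are distributions on $\mathcal{Y}$ and $\int\nu_y\,Q_j(dy)\to P_\X$ weakly, then $Q_j\to P_\hatX$ weakly.
        \item[(R3)] \textit{Completeness.} If $h\in L^2(P_\X)$ and $\E[h(\X)\mid\hatX]=0$, then $h=0$.
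        \item[(R4)] \textit{Small steps.} For every $\varepsilon>0$ there is an exchangeable pair $(\X,\X')$, with $\X'$ conditionally independent of $\hatX$ given $\X$, such that $\xi=\imath(\X',\hatX)-\imath(\X,\hatX)$ satisfies $0<\E|\xi|^3\le\varepsilon\,\E[\xi^2]<\infty$.
    \end{enumerate}
\end{definition}

Condition (R1) is the first-order optimality condition of a convex problem. Since the mutual information of $Q$ is at least $\E_Q[\imath]$, it gives $R(\bm\theta)=\E_P[\imath]$. Conditions (R2) and (R3) ask the optimal channel to be invertible in both directions. Condition (R4) says that the source can be perturbed slightly without changing its law. It implies $V>0$, because otherwise $\imath(\cdot,y)$ would be $P_\X$-almost surely constant for almost every $y$, and $\xi$ would vanish. We verify all four conditions for the RDPF in Theorem~\ref{th:rdpf}. Note also that $y\mapsto\nu_y$ is continuous in total variation by Scheff\'e's lemma.

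For words $\x\in\mathcal{X}^N$ and $\y\in\mathcal{Y}^N$ we write $\Phi(\x,\y)=\sum_n\imath(x_n,y_n)$ and $\nu_\y=\prod_n\nu_{y_n}$.

\section{Redundancy of the IRF (and RDPF)}
\label{sec:redundancy}

We start with a one-shot bound for the Poisson functional representation of \citet{li2018}. We claim no novelty for it, and refer to \citet{li2026} for sharp one-shot bounds.

\begin{lemma}
    \label{lem:oneshot}
    Let $(\X,\hatX)$ have a positive density $r$ with respect to $P_\X\times Q$ for some distribution $Q$, and let $\tau\sim\mathrm{Exp}(1)$ be independent of the pair. For each $y$ let $p(\cdot\mid y)$ be a positive probability density on $\mathbb{R}$. Then a one-shot code realizes the law of $(\X,\hatX)$ with
    \begin{align}
        H[K\mid U]\le\E[\ln r]-\gamma-\E\big[\ln p(\ln r+\ln\tau\mid\hatX)\big],
    \end{align}
    where $r=r(\X,\hatX)$, provided that the expectations are finite.
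\end{lemma}
\begin{proof}
    Let $U=\{(T_i,\hatX_i)\}$ be a Poisson process on $(0,\infty)\times\mathcal{Y}$ with intensity $dt\,Q(dy)$, and let $K$ minimize $T_i/r(\X,\hatX_i)$. Given $\X$, the points $(T_i/r(\X,\hatX_i),\hatX_i)$ form a Poisson process with intensity $dt\,r(\X,y)Q(dy)$. Hence $\hatX_K$ has the desired conditional law, and $T_K=\tau\,r(\X,\hatX_K)$ with an independent $\tau\sim\mathrm{Exp}(1)$.

    The weights $\pi_i=p(\ln T_i\mid\hatX_i)/T_i$ are determined by $U$ and satisfy $\E[\sum_i\pi_i]=1$. Therefore
    \begin{align}
        H[K\mid U]\le\E[-\ln\pi_K]+\E\big[\ln\textstyle\sum_i\pi_i\big]\le\E[-\ln\pi_K].
    \end{align}
    The claim follows from $\E[\ln\tau]=-\gamma$.
\end{proof}

For independent uses of the optimal channel, $\Phi$ fluctuates by $\sqrt{NV}$ given the reconstruction, and the last term of Lemma~\ref{lem:oneshot} pays for this. Since the constraints concern only single data points, we are free to use a channel with memory. We will suppress these fluctuations and make up for it by widening the distribution of the codewords.

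\begin{theorem}
    \label{th:achievability}
    Let $P$ be as in Equation~\ref{eq:P}, with $\imath\in L^2(P)$, $V>0$ and (R3). Then there are codes for which every $(\X_n,\hatX_n)$ has law exactly $P$ and
    \begin{align}
        H[K\mid U]\le N\,\E_P[\imath]+\tfrac12\ln(2\pi NV)-\gamma+o(1).
    \end{align}
\end{theorem}
\begin{proof}
    Let $\psi(y)=\E[\imath\mid\hatX=y]$ and $\zeta=\imath-\psi$, so that $\E[\zeta^2]=V$. Fix $\varepsilon\in(0,1)$.

    \medskip\noindent\textit{Step 1: a weight in the Gaussian limit.}
    For a pair $t=(t_1,t_2)$ of centered functions in $L^2(P)$, let $S$ and $G$ be independent centered Gaussian vectors with covariances $\operatorname{Cov}[\E[t\mid\X]]$ and $\E[\operatorname{Cov}[t\mid\X]]$. For a positive function $w$ on $\mathbb{R}^2$ put
    \begin{align}
        W(s)=\E[w(s+G)],\qquad L=w(S+G)/W(S).
    \end{align}
    We claim that there are bounded centered functions $\zeta'(x,y)$ and $a(y)$, a density $\phi(z)=e^{-|z|/\delta}/(2\delta)$, and a bounded even function $\omega$ with Lipschitz logarithm, such that $t=(\zeta',a)$ and $w(z_1,z_2)=\phi(z_1)\omega(z_2)$ satisfy $\E[\omega(S_2+G_2)]\le1$ and
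    \begin{align}
        -\E[\ln W(S)]+\|L\|_2\,\|\zeta-\zeta'\|_2/\delta\le\tfrac12\ln(2\pi V)+\varepsilon.
        \label{eq:weight}
    \end{align}

    By (R3), the functions $\E[a(\hatX)\mid\X]$ are dense in $L^2(P_\X)$. For any $\eta>0$ we can thus choose a bounded centered $a$ with $\|\E[a-\zeta\mid\X]\|_2\le\eta$. First take $t=(\zeta,a)$ and write $(Z,A)=S+G$. Then $Z$ and $A$ are independent, with variances $V$ and $v_a=\E[a^2]$.

    Let $b$ and $b'$ be the coordinates of $\E[\zeta\mid\X]$ and $\E[a\mid\X]$ in an orthonormal basis of their span, so that $|b|\le\sqrt V$ and $|b-b'|\le\eta$. We may write $S=(\langle b,S^\circ\rangle,\langle b',S^\circ\rangle)$ for a standard normal $S^\circ$ of dimension at most two that is a function of $S$. By linear regression, $S^\circ$ is the sum of $bZ/V+b'A/v_a$ and a Gaussian vector independent of $(Z,A)$.

    Let $\omega$ for now be the density of $\cN(0,v_a+v_a^2/V)$ with respect to $\cN(0,v_a)$. (If $v_a=0$, take $\omega=1$ and omit the terms containing $A$.) After reweighting by $\omega(A)$ and conditioning on $Z=z$, the law of $S^\circ$ is
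    \begin{align}
        \mu_z=\cN\big(bz/V,\ I-(bb^\top-b'b'^\top)/V\big).
    \end{align}
    For small $\eta$ it follows that $W(S)=\int\phi(z)\varphi_V(z)\frac{d\mu_z}{d\cN(0,I)}(S^\circ)\,dz$. Jensen's inequality gives
    \begin{align}
        \E[\ln W(S)]\ge\int\phi(z)\Big(\ln\varphi_V(z)-D_{\mathrm{KL}}[\cN(0,I)\,\|\,\mu_z]\Big)dz
        =-\tfrac12\ln(2\pi V)-O(\delta^2+\eta^2),
    \end{align}
    where the implied constant depends only on $V$. Fix $\delta$ and $\eta$ so that the error is below $\varepsilon/3$. Next replace $\omega$ by its minimum with a large constant, which loses less than $\varepsilon/3$ by monotone convergence. Now $w$ is bounded and $\ln w$ is Lipschitz, so $\E[\ln W(S)]$ and $\|L\|_2$ are finite and continuous in $t\in L^2(P)$. Replacing $\zeta$ by a close enough bounded centered $\zeta'$ proves Equation~\ref{eq:weight}.

    \medskip\noindent\textit{Step 2: a channel with memory.}
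    Under $P^N$, let $Z_N$, $Z_N'$ and $A_N$ be the sums of $\zeta$, $\zeta'$ and $a$ over the block, divided by $\sqrt N$. Define
    \begin{align}
        \bar w=\E[w(Z_N',A_N)\mid\X^N],\qquad L_N=w(Z_N',A_N)/\bar w,\qquad d\tilde P=L_N\,dP^N.
    \end{align}
    The source has the same law under $\tilde P$ as under $P^N$. Let $S_N=\E[(Z_N',A_N)\mid\X^N]$. The central limit theorem, applied conditionally on $\X^N$, shows that $\bar w-W(S_N)\to0$ in probability, because $w$ is bounded and Lipschitz. Hence $(\bar w,L_N)\to(W(S),L)$ in law. Moreover $1/\bar w\le\E[1/w\mid\X^N]$, so by Hoeffding's inequality all moments of $1/\bar w$ and $L_N$ stay bounded.

    Let $c_N=\E[\omega(A_N)]$, which converges to a number in $(0,1]$. We apply Lemma~\ref{lem:oneshot} to $\tilde P$ with
    \begin{align}
        dQ=\frac{\omega(A_N)}{c_N}\,dP_\hatX^N,\qquad
        r=\frac{c_N\,\phi(Z_N')}{\bar w}\,e^{\Phi},\qquad
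        p(s\mid\y)=\frac1{\sqrt N}\,\phi\Big(\frac{s-\sum_n\psi(y_n)}{\sqrt N}\Big).
    \end{align}
    At $s=\ln r+\ln\tau$, the argument of $\phi$ differs from $Z_N$ by $O(N^{-1/2})$ in $L^1$. Since $\ln\phi$ is $1/\delta$-Lipschitz, the entropy of this code is at most
    \begin{align}
        &\E_{\tilde P}[\Phi]+\tfrac12\ln N-\gamma-\E[\ln\bar w]+\E_{\tilde P}|Z_N-Z_N'|/\delta+o(1)\nonumber\\
        &\qquad\le\E_{\tilde P}[\Phi]+\tfrac12\ln(2\pi NV)-\gamma+\varepsilon+o(1).
        \label{eq:cost1}
    \end{align}
    Here we used the Cauchy--Schwarz inequality and Equation~\ref{eq:weight}.

    \medskip\noindent\textit{Step 3: restoring the law of each pair.}
    Under $\tilde P$, all pairs $(\X_n,\hatX_n)$ have the same law $(1+\Delta)\,dP$, where $\E[\Delta\mid\X]=0$. Changing one pair changes $\ln L_N$ by $O(N^{-1/2})$, so $\|\Delta\|_\infty=O(N^{-1/2})$. With $F_N=\sum_n\Delta(\X_n,\hatX_n)$ we have
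    \begin{align}
        N\|\Delta\|_2^2=\E_{\tilde P}[F_N]=\E[L_NF_N]\to0.
        \label{eq:bias}
    \end{align}
    To see the convergence, note that every subsequence has a further subsequence along which $(F_N,Z_N',A_N,S_N)$ tends to a centered Gaussian vector under $P^N$. The limit of $L_N$ is an even function of this vector, the limit of $F_N$ is odd, and all moments are bounded.

    Put $\Delta'=-(1-\varepsilon)\Delta/\varepsilon$ and $dP'=(1+\Delta')\,dP$. For large $N$ we have $|\Delta'|\le1/2$. Apply Lemma~\ref{lem:oneshot} to $(P')^N$, with $Q=P_\hatX^N$ and with $p$ a normal density of mean $\E[\ln r]$ and variance $N$. Since $\E_{P'}[\ln(1+\Delta')]\le\|\Delta'\|_2^2$, this second code has entropy at most
    \begin{align}
        N\,\E_{P'}[\imath]+N\|\Delta'\|_2^2+\tfrac12\ln N+C,
        \label{eq:cost2}
    \end{align}
    where $C$ depends only on $\|\imath\|_2$.

    Let a shared coin select the second code with probability $\varepsilon$ and the first code otherwise. Every pair then has law exactly $P$. In particular, the leading terms of Equations~\ref{eq:cost1} and~\ref{eq:cost2} average to $N\,\E_P[\imath]$. By Equation~\ref{eq:bias}, the claimed bound holds up to $O(\varepsilon)+o(1)$. It remains to let $\varepsilon$ tend to zero slowly.
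\end{proof}

We turn to the converse. A \textit{codebook} is a countable family of words $\y_k\in\mathcal{Y}^N$ with weights $q_k>0$, where $\sum_kq_k\le1$. The \textit{score} of the $k$th word is
\begin{align}
    s_k=\ln q_k+\Phi(\X^N,\y_k),
    \qquad\text{so that}\qquad
    \E\big[e^{s_k}\mathbf{1}\{\X^N\in B\}\big]=q_k\,\nu_{\y_k}(B)
    \label{eq:score}
\end{align}
for every measurable $B$. Our task is to bound $\E[\max_ks_k]$ from above. The first lemma says that only jointly typical words can compete.

\begin{lemma}
    \label{lem:typical}
    Assume (R2). Let $h(x,y)$ be bounded, measurable and continuous in $y$, and let $\varepsilon>0$. There is a $c>0$ such that for all large $N$ and all codebooks, with probability at least $1-e^{-cN}$, every $k$ with $s_k\ge-cN$ satisfies
    \begin{align}
        \Big|\frac1N\sum_nh(\X_n,y_{k,n})-\E_P[h]\Big|\le\varepsilon.
        \label{eq:typical}
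    \end{align}
\end{lemma}
\begin{proof}
    The function $\bar h(y)=\int h(x,y)\nu_y(dx)$ is bounded and continuous. By (R2) there are $\delta>0$ and finitely many bounded continuous functions $f_j$ such that every distribution $Q$ on $\mathcal{Y}$ satisfies
    \begin{align}
        \big|\E_Q[\bar h]-\E_P[h]\big|\le\varepsilon/2
        \qquad\text{or}\qquad
        \max_j\Big|\iint f_j\,d\nu_y\,Q(dy)-\E[f_j(\X)]\Big|>2\delta.
    \end{align}
    Let $\mathcal{T}$ be the set of source words for which the empirical mean of every $f_j$ is within $\delta$ of $\E[f_j(\X)]$. Its complement has exponentially small probability. Let $B_k$ be the subset of $\mathcal{T}$ on which Equation~\ref{eq:typical} fails.

    Apply the alternative above to the empirical distribution of $\y_k$. In both cases Hoeffding's inequality gives $\nu_{\y_k}(B_k)\le2e^{-c'N}$, with $c'>0$ independent of the word. By Equation~\ref{eq:score}, the probability that $\X^N\in B_k$ and $s_k\ge-cN$ for some $k$ is at most $2e^{(c-c')N}$. Now choose $c$ small.
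\end{proof}

The next lemma is the main step. Under its hypothesis, a union bound gives $\Pr[\max_ku_k>t]\le\min\{1,e^{-t}\}+o(1)$ and hence the bound $1$ on the expectation. This is the sphere-covering argument. The lemma replaces $1$ by $\gamma$, which is the value for a Poisson process of intensity $e^{-u}$.

\begin{lemma}
    \label{lem:poisson}
    Assume (R2) and (R4), and let a codebook be given for each $N$. For a bounded Lipschitz function $\chi$ and $h\in L^1(P_\X)$, put
    \begin{align}
        u_k=s_k+\tfrac12\ln N+\chi\Big(N^{-1/2}\sum_nh(\X_n)\Big).
    \end{align}
    Suppose there are index sets $\mathcal{K}_N$ and a constant $C$ such that
    \begin{enumerate}
        \item[(a)] $\Pr[\exists k\notin\mathcal{K}_N: s_k\ge-\sqrt N]\le1/N$ for large $N$;
        \item[(b)] for large $N$, $\E[\#\{k\in\mathcal{K}_N:u_k\ge t\}]\le Ce^{-t}$ for all $t$;
        \item[(c)] $\limsup_N\E[\#\{k\in\mathcal{K}_N:t\le u_k\le t'\}]\le e^{-t}-e^{-t'}$ for all real $t<t'$.
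    \end{enumerate}
    Then $\limsup_N\E[\max_ku_k]\le\gamma$.
\end{lemma}
\begin{proof}
    Let $u^*=\max_ku_k$. We have $\E[e^{u^*}]=O(\sqrt N)$ and $(u^*)^+\le\ln N+e^{u^*}/N$, so the event in (a) contributes $o(1)$ to $\E[(u^*)^+]$. Outside this event, the values $u_k$ with $k\notin\mathcal{K}_N$ tend to $-\infty$ uniformly. We discard these words from now on. It suffices to show that the remaining ones satisfy
    \begin{align}
        \liminf_N\Pr[\textstyle\max_ku_k\le t]\ge\exp(-e^{-t})\qquad\text{for every }t.
        \label{eq:gumbel}
    \end{align}
    Indeed, the right-hand side is the distribution function of a Gumbel variable $\Gamma$, whose mean is $\gamma$. Equation~\ref{eq:gumbel} and (b) give $\limsup\E[\max\{u^*,t_0\}]\le\E[\max\{\Gamma,t_0\}]$, and we can let $t_0\to-\infty$. Note also that (b) extends (c) to $t'=\infty$.

    \medskip\noindent\textit{Step 1: moving the data.}
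    Consider a pair as in (R4), with kernel $\kappa(dx'\mid x)$ and $\sigma^2=\E[\xi^2]$. Exchangeability and Equation~\ref{eq:P} imply $\E[F(-\xi)]=\E[e^\xi F(\xi)]$ for all $F\ge0$. Hence
    \begin{align}
        \E\big[\xi+\tfrac12\xi^2\big]=\E\big[\big(\xi(1-e^\xi)+\tfrac12\xi^2(1+e^\xi)\big)\mathbf{1}\{\xi<0\}\big]=O(\E|\xi|^3).
    \end{align}
    Let a bar denote clipping to $[-1,1]$. As $\varepsilon\to0$ in (R4), we have $\sigma\le\varepsilon\to0$ and
    \begin{align}
        \sigma^{-2}\big(\E[\bar\xi],\ \E[\bar\xi^2],\ \E|\bar\xi|^3\big)\to\big(-\tfrac12,\ 1,\ 0\big).
        \label{eq:moments}
    \end{align}

    One \textit{move} from a source word $\x$ picks a position $n$ uniformly and replaces $x_n$ by $x'\sim\kappa(\cdot\mid x_n)$. This Markov chain is reversible with respect to $P_\X^N$. The move changes $s_k$ by $\xi_k=\imath(x',y_{k,n})-\imath(x_n,y_{k,n})$.

    For fixed $\kappa$, the three moments of $\bar\xi_k$ given $\x$ are averages of the form treated in Lemma~\ref{lem:typical}, and their values under $P$ are the moments of $\bar\xi$. We may therefore let $\kappa$ vary with $N$, with $\varepsilon\to0$ so slowly that two things hold. First, $\sigma^2\ge N^{-1/4}$. Second, there are sets $\mathcal{E}_N$ of source words with probability tending to one such that Equation~\ref{eq:moments} holds for $\bar\xi_k$ given $\x$, uniformly over $\x\in\mathcal{E}_N$ and over $k$ with $u_k(\x)\ge-\ln N$.

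    Fix $T>0$. Start the chain at $\X^N$ and make $m=\lceil T/\sigma^2\rceil=O(N^{1/4})$ moves. We use primes for quantities evaluated at the final word, which again has law $P_\X^N$. Define
    \begin{align}
        \rho_{kl}(\x)=\sigma^{-2}\,\E[\bar\xi_k\bar\xi_l\mid\x].
    \end{align}
    Since at most $m$ positions change, $|\rho_{kl}'-\rho_{kl}|\le2m/(N\sigma^2)\to0$.

    With probability $1-o(1)$ no position is picked twice, so the $m$ increments can be coupled to independent copies of $(\xi_k)_k$. The term $\chi$ changes by $O(m/\sqrt N)$ in mean. After shrinking $\mathcal{E}_N$ slightly, its change is therefore $o(1)$ in conditional mean on $\mathcal{E}_N$. By Equation~\ref{eq:moments}, the probability that clipping ever affects a given $k$ is $o(1)$. Lyapunov's central limit theorem now gives the following.
    \begin{quote}
        $(*)$ Fix $n_0$. Uniformly over $\x\in\mathcal{E}_N$ and over sets $J$ of at most $n_0$ indices with $u_k\ge-\ln N$, the conditional law of $(u_k'-u_k)_{k\in J}$ is within Prokhorov distance $o(1)$ of the Gaussian law with means $-T/2$ and covariances $T\rho_{kl}$. Moreover, $\rho_{kk}=1+o(1)$.
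    \end{quote}
    Uniformity follows by passing to subsequences along which the covariance matrices converge.

    Let $\Delta_T\sim\cN(-T/2,T)$. By reversibility, (c) and $(*)$, for all $t$ and $\Lambda$,
    \begin{align}
        \Pr[\exists k:u_k'\ge t,\ u_k<-\Lambda]
        &=\Pr[\exists k:u_k\ge t,\ u_k'<-\Lambda]\nonumber\\
        &\le e^{-t}\Pr[\Delta_T\le-\Lambda-t]+o(1).
        \label{eq:nojump}
    \end{align}

    \medskip\noindent\textit{Step 2: leading words are not negatively correlated.}
    We claim that for all $\lambda,\eta>0$,
    \begin{align}
        \Pr[\exists k,l:\ u_k\ge-\lambda,\ u_l\ge-\lambda,\ \rho_{kl}\le-2\eta]\to0.
        \label{eq:positivity}
    \end{align}
    By stationarity we may evaluate this event at the final word. We exclude three events:
    \begin{itemize}
        \item some $k$ has $u_k'\ge-\lambda$ and $u_k<-T$;
        \item some $k$ has $u_k>T$;
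        \item $\Sigma=\sum_{k:|u_k|\le T}e^{u_k}$ exceeds $T^2$.
    \end{itemize}
    Up to $o(1)$, their probabilities are at most $e^\lambda\Pr[\Delta_T\le\lambda-T]$, $e^{-T}$ and $2/T$, by Equation~\ref{eq:nojump} and (c).

    If none of them occurs and $N$ is large, an offending pair must have started with $|u_k|,|u_l|\le T$ and $\rho_{kl}\le-\eta$. There are at most $T^4e^{2T}$ such pairs. In the Gaussian limit, the sum of the two increments has mean $-T$ and variance at most $2T(1-\eta)$. Hence, on $\mathcal{E}_N$, Markov's inequality for the exponential of this Gaussian gives
    \begin{align}
        \Pr[u_k'+u_l'\ge-2\lambda\mid\X^N]\le e^{2\lambda-\eta T}e^{u_k}e^{u_l}+o(1).
    \end{align}
    Summing over the pairs and using $\Sigma\le T^2$, we find that the limit superior in Equation~\ref{eq:positivity} is at most
    \begin{align}
        e^\lambda\Pr[\Delta_T\le\lambda-T]+e^{-T}+2/T+T^4e^{2\lambda-\eta T}.
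    \end{align}
    The event in Equation~\ref{eq:positivity} does not depend on $T$, and this bound vanishes as $T\to\infty$.

    \medskip\noindent\textit{Step 3: comparison with independent motion.}
    Fix $t$, $T$, $\Lambda>0$ and $n_0$. Let $J=\{k:u_k\ge-\Lambda\}$ and $p(u)=\Pr[u+\Delta_T>t]$. By (c) and Equation~\ref{eq:positivity}, there are $\eta_N\to0$ such that, with probability at least $1-e^{-\Lambda}-e^\Lambda/n_0-o(1)$,
    \begin{align}
        \X^N\in\mathcal{E}_N,\qquad\max_ku_k\le\Lambda,\qquad|J|\le n_0,\qquad\rho_{kl}\ge-\eta_N\ \text{ for all }k,l\in J.
    \end{align}
    The inequality of \citet{slepian1962} implies that a Gaussian vector $(Y_k)$ with nonnegative correlations satisfies $\Pr[\forall k:Y_k\le t_k]\ge\prod_k\Pr[Y_k\le t_k]$. Every limit of the matrices $(\rho_{kl})_{k,l\in J}$ has nonnegative entries. On the event above, $(*)$ thus yields
    \begin{align}
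        \Pr[\forall k\in J:u_k'\le t\mid\X^N]\ge\prod_{k:|u_k|\le\Lambda}\big(1-p(u_k)\big)-o(1).
    \end{align}
    By Jensen's inequality and (c), the expectation of this product is at least $e^{-\mu_T}-o(1)$, where
    \begin{align}
        \mu_T=-\int_{-\infty}^\infty\ln\big(1-p(u)\big)\,e^{-u}\,du.
    \end{align}
    Equation~\ref{eq:nojump} takes care of the indices outside $J$. Letting $n_0\to\infty$ and then $\Lambda\to\infty$, and using stationarity, we obtain $\liminf_N\Pr[\max_ku_k\le t]\ge e^{-\mu_T}$.

    It remains to show that $\limsup_{T\to\infty}\mu_T\le e^{-t}$. We have $\int p(u)e^{-u}du=\E[e^{\Delta_T-t}]=e^{-t}$. Substitute $z=(t+T/2-u)/\sqrt T$, so that $p(u)$ is the standard normal tail at $z$. Given $\varepsilon>0$, choose $z_0$ such that $-\ln(1-p)\le(1+\varepsilon)p$ for $z\ge z_0$. For $z\le z_0$ we have $-\ln(1-p)\le C'(1+z^2)$. Therefore
    \begin{align}
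        \mu_T\le(1+\varepsilon)e^{-t}+C'\sqrt T\,e^{-t-T/2}\int_{-\infty}^{z_0}(1+z^2)e^{z\sqrt T}\,dz.
    \end{align}
    The last term vanishes as $T\to\infty$, which proves Equation~\ref{eq:gumbel}.
\end{proof}

To check hypotheses (b) and (c) we use the upper half of a local limit theorem. Its proof is the standard Fourier argument.

\begin{lemma}
    \label{lem:local}
    Assume (R4). For each $N$ let $\y\in\mathcal{Y}^N$ be a word, and suppose that the empirical distributions of these words converge weakly to $P_\hatX$. Then for every $\ell>0$,
    \begin{align}
        \sup_t\ \nu_\y\big(t\le\Phi(\cdot,\y)\le t+\ell\big)\le\frac{\ell+o(1)}{\sqrt{2\pi NV}}.
    \end{align}
\end{lemma}
\begin{proof}
    Draw $Y$ from the empirical distribution of $\y$, draw $X_1,X_2$ independently from $\nu_Y$, and put $\Theta_N=\imath(X_1,Y)-\imath(X_2,Y)$. By continuity, $\Theta_N$ converges in law to the variable $\Theta$ obtained from $Y\sim P_\hatX$, and $\E[\Theta^2]=2V$. Since $|z|\le e^{-(1-|z|^2)/2}$, the characteristic function $\Xi_N$ of $\Phi$ under $\nu_\y$ satisfies
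    \begin{align}
        |\Xi_N(s)|\le\exp\big(-\tfrac N2\,\E[1-\cos s\Theta_N]\big).
    \end{align}

    We have $\E[\cos s\Theta]<1$ for $s\ne0$. Otherwise $s\,\imath(\cdot,y)$ would be $P_\X$-almost surely constant modulo $2\pi$ for almost every $y$. Every $\xi$ in (R4) would then lie in $(2\pi/s)\mathbb{Z}$, which is impossible for small $\varepsilon$. Characteristic functions converge locally uniformly, so $\Xi_N$ is exponentially small on compact sets not containing $0$.

    Fix $\varepsilon\in(0,1)$. Truncating $\Theta_N$ at a large fixed level shows that $\E[1-\cos s\Theta_N]\ge(1-\varepsilon)Vs^2$ for large $N$ and all $s$ in a fixed neighborhood of $0$. Selberg's majorant \citep{vaaler1985} is a continuous function $F\ge\mathbf{1}_{[0,\ell]}$ with integral $\ell+\varepsilon$ whose Fourier transform vanishes outside some interval $[-s_0,s_0]$. By Fourier inversion, the supremum in the lemma is at most
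    \begin{align*}
        \frac{\ell+\varepsilon}{2\pi}\int_{-s_0}^{s_0}|\Xi_N(s)|\,ds\le\frac{\ell+\varepsilon+o(1)}{\sqrt{2\pi(1-\varepsilon)NV}}.
    \end{align*}
    Since $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

We can now prove the refined coding theorem.

\begin{theorem}
    \label{th:main}
    For every regular problem,
    \begin{align}
        H_N(\bm\theta)=NR(\bm\theta)+\tfrac12\ln(2\pi NV)-\gamma+o(1).
    \end{align}
\end{theorem}
\begin{proof}
    The upper bound is Theorem~\ref{th:achievability}. For the lower bound, take any sequence of codebooks. Apply Lemma~\ref{lem:typical} to a countable convergence-determining family of bounded continuous functions of $y$. A diagonal argument gives weak neighborhoods shrinking to $P_\hatX$ such that hypothesis (a) of Lemma~\ref{lem:poisson} holds, where $\mathcal{K}_N$ consists of the words whose empirical distribution lies in the $N$th neighborhood.

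    Let $\chi$ be the constant $\frac12\ln(2\pi V)$. By Equation~\ref{eq:score} and Lemma~\ref{lem:local},
    \begin{align}
        \Pr[t\le u_k\le t+\ell]\le e^{-t}q_k\sqrt{2\pi NV}\,\nu_{\y_k}(t\le u_k\le t+\ell)\le e^{-t}q_k(\ell+o(1)),
    \end{align}
    uniformly in $t$ and $k\in\mathcal{K}_N$. Summing over $k$ and over intervals gives (b) with $\ell=1$ and (c) with $\ell\to0$. Since the codebooks were arbitrary, Lemma~\ref{lem:poisson} shows that
    \begin{align}
        \sup_{\text{codebooks}}\E[\textstyle\max_ks_k]\le\gamma-\tfrac12\ln(2\pi NV)+o(1).
        \label{eq:sup}
    \end{align}

    Now consider a code that meets the constraints. Each value of $U$ defines a codebook with $\y_k=g(k,U)$ and $q_k=\Pr[K=k\mid U]$, and $U$ is independent of $\X^N$. Hence
    \begin{align}
        H[K\mid U]=\E[\Phi(\X^N,\hatX^N)]-\E[s_K]\ge NR(\bm\theta)-\E[\textstyle\max_ks_k],
    \end{align}
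    where we applied (R1) to each data point. Equation~\ref{eq:sup} completes the proof.
\end{proof}

The last step would work equally well if only the average of the laws $P_{\X_n,\hatX_n}$ were feasible. For regular problems, imposing the constraints at every data point rather than on the average law therefore costs only $o(1)$ nats per block.

It remains to show that the theorem applies to the RDPF.

\begin{theorem}
    \label{th:rdpf}
    Let $d(x,y)=\|x-y\|^2$. The following problems are regular.
    \begin{enumerate}
        \item[(i)] The support of $P_\X$ is a bounded infinite subset of $\mathbb{R}^M$, realism is perfect, and $0<\theta_d<2\,\E\|\X-\E\X\|^2$.
        \item[(ii)] $P_\X=\cN(0,1)$, and either realism is perfect and $0<\theta_d<2$, or there is no realism constraint and $0<\theta_d<1$.
    \end{enumerate}
    In both cases of (ii), with $R=R(\bm\theta)$,
    \begin{align}
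        H_N(\bm\theta)=NR+\tfrac12\ln\big(\pi N(1-e^{-4R})\big)-\gamma+o(1).
    \end{align}
\end{theorem}
\begin{proof}
    (i) Let $\mathcal{X}=\mathcal{Y}$ be the support of $P_\X$, which is compact. The RDPF is finite for $\theta_d>0$, as one sees by resampling $\X$ within the cells of a fine finite partition. Its infimum is attained by compactness and lower semicontinuity. It is convex in $\theta_d$, positive on the stated range, and zero at its right endpoint. It thus has a subgradient $-\beta<0$ at $\theta_d$. An optimal law $P$ has distortion exactly $\theta_d$ and minimizes $I[\X,\hatX]+\beta\,\E\|\X-\hatX\|^2$ over all couplings of $P_\X$ with itself.

    For a bounded cost, the minimizer of this entropic transport problem has a log-density of the form
    \begin{align}
        \imath(x,y)=\alpha_1(x)+\alpha_2(y)-\beta\|x-y\|^2
    \end{align}
    with respect to the product of its marginals \citep{csiszar1975,nutz2021}. The equations $\int e^{\imath(x,y)}P_\X(dx)=\int e^{\imath(x,y)}P_\X(dy)=1$ provide continuous versions of $\alpha_1$ and $\alpha_2$, for which they hold everywhere. All feasible laws have the same marginals as $P$ and no larger distortion, which gives (R1).

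    Let $\mu$ be a finite signed measure on $\mathcal{X}$ with $\int e^{-\beta\|x-y\|^2}\mu(dx)=0$ for $P_\X$-almost all $y$, and hence for all $y\in\mathcal{X}$. Integrating against $\mu(dy)$ shows that $\mu=0$, since the Gaussian kernel has a positive Fourier transform. Taking $d\mu=he^{\alpha_1}dP_\X$ gives (R3). Taking $d\mu=e^{\alpha_2}d(Q-P_\X)$, for any weak limit point $Q$ of the $Q_j$, gives (R2).

    For (R4), obtain $\X'$ by resampling $\X$ within its cell in a finite partition. By uniform continuity, $|\xi|\le\varepsilon$ if the cells are small. Since the support is infinite, $\Pr[\X'\ne\X]>0$. For $x\ne x'$, the continuous function $\imath(x',\cdot)-\imath(x,\cdot)$ takes different values at the support points $x$ and $x'$. It is therefore nonzero with positive probability, and $\E|\xi|^3>0$.

    (ii) Without a realism constraint, let $D=\theta_d$, $P_\hatX=\cN(0,1-D)$ and $\nu_y=\cN(y,D)$, so that
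    \begin{align}
        \imath(x,y)=\frac{x^2}2-\frac{(x-y)^2}{2D}-\frac12\ln D.
        \label{eq:gauss}
    \end{align}
    Condition (R1) is immediate, and it gives $D=e^{-2R}$. Condition (R2) follows by dividing characteristic functions, and (R3) from the uniqueness of Laplace transforms. For (R4), take $\X'=\X\cos\alpha+Y\sin\alpha$ with an independent standard normal $Y$. As $\alpha\to0$, the ratio $\xi/\alpha$ converges in $L^3$ to the nonzero variable $Y(\X-(\X-\hatX)/D)$. Finally,
    \begin{align}
        V=D(1-D)+(1-D)^2/2=(1-D^2)/2.
    \end{align}

    With perfect realism, let $\varrho=1-\theta_d/2$, $D=1-\varrho^2$ and $P_\hatX=\cN(0,1)$, and replace $y$ by $\varrho y$ in Equation~\ref{eq:gauss}. Every feasible law has $\E[(\X-\varrho\hatX)^2]\le D$, which gives (R1). The rest is unchanged.
\end{proof}

\section{Redundancy of fixed-rate deterministic codes}
\label{sec:fixed}

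\citet{theis2021} also asked about fixed-rate and deterministic codes, whose first-order rates were subsequently studied by \citet{chen2022}. Lemma~\ref{lem:poisson} applies to these codes as well. We work out the classical case of a Gaussian source without a realism constraint.

\begin{theorem}
    \label{th:fixed}
    Fix $R>0$. Let $D_N$ be the least mean squared error per sample of a quantizer for $\cN(0,I_N)$ with at most $e^{NR}$ codewords. With $D=e^{-2R}$,
    \begin{align}
        D_N=D\Big(1+\frac{\ln N+c(D)-2\gamma+o(1)}N\Big),
    \end{align}
    where
    \begin{align}
        c(D)=\begin{cases}
            \ln\big(\pi e(1-D)^2\big),&D\le1/3,\\[2pt]
            \ln\big(2\pi D(1-D)\big)+\dfrac{1-D}{2D},&D\ge1/3.
        \end{cases}
    \end{align}
\end{theorem}
\begin{proof}
    Let $v_0=(1-D)^2/2$, $v_1=D(1-D)$ and $v=\max\{v_0,v_1\}$. Then $c(D)/2=-\int\varphi_{v_0}\ln\varphi_v$. Define scores using Equation~\ref{eq:gauss} and $q_k=e^{-NR}$. A codebook whose nearest-neighbor distortion is $D'$ has $\E[\max_ks_k]=\frac N2(1-D'/D)$. We must therefore show that
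    \begin{align}
        \sup\E[\textstyle\max_ks_k]=\gamma-\tfrac12\ln N-\tfrac12c(D)+o(1).
        \label{eq:fixedgoal}
    \end{align}

    We first compute the law of the score $s$ of a fixed word $\y\ne0$. Put
    \begin{align}
        G=(1-D)\frac{\|\X^N\|^2-N}{2\sqrt N},\qquad
        A=\frac{\|\y\|^2-N(1-D)}{2\sqrt N},\qquad
        v_\y=\frac{D\|\y\|^2}N.
    \end{align}
    Under the source law, $G$ tends to $\cN(0,v_0)$ and has bounded moments. Under $\nu_\y$, the variable $B=\langle\y,\X^N-\y\rangle/\sqrt N$ has law $\cN(0,v_\y)$, and $\|\X^N-\y\|^2/D=B^2/v_\y+Y$, where $Y$ is an independent chi-squared variable with $N-1$ degrees of freedom. Expanding the squares gives
    \begin{align}
        B=G-A+\frac{Ds}{\sqrt N},\qquad
        (1-D)\frac{Y-N}{2\sqrt N}=G-\eta,\qquad
        \eta=\frac{1-D}{\sqrt N}\Big(s+\frac{B^2}{2v_\y}\Big).
        \label{eq:change}
    \end{align}
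    The map from $(G,s/\sqrt N)$ to $(B,G-\eta)$ has Jacobian of absolute value one. Let $f_N$ be the density of $(1-D)(Y-N)/(2\sqrt N)$, which converges uniformly to $\varphi_{v_0}$. By Equation~\ref{eq:score}, the density of $(G,s)$ under the source law is
    \begin{align}
        N^{-1/2}\,e^{-NR-s}\,\varphi_{v_\y}(B)\,f_N(G-\eta),
        \label{eq:density}
    \end{align}
    with $B$ and $\eta$ given by Equation~\ref{eq:change}.

    \medskip\noindent\textit{Achievability.}
    Let $Q$ be a compactly supported distribution on $\mathbb{R}$ and let $\pi_Q=Q*\varphi_{v_1}$, so that $|\ln\pi_Q(G)|=O(1+G^2)$. Use the origin as one codeword. Draw the other $\lfloor e^{NR}\rfloor-1$ independently, with $A\sim Q$ and uniform directions. By rotation invariance, the density of such a word's score given $\X^N$ and $A$ is Equation~\ref{eq:density} divided by the density of $G$.

    Suppose that $|G|\le N^{1/10}$ and $|s|\le N^{1/4}$. Then $\varphi_{v_\y}(B)=(1+o(1))\varphi_{v_1}(G-A)$. The ratio of $f_N(G-\eta)$ to the density of $G$ is also $1+o(1)$. Indeed, it compares chi-squared densities with $N-1$ and $N$ degrees of freedom at two points $N+O(N^{3/5})$ that differ by $O(N^{1/4})$. In this range the two densities have ratio $1+o(1)$ and logarithmic derivatives $O(N^{-2/5})$. The conditional density of $s$ given $\X^N$ is thus $(1+o(1))N^{-1/2}e^{-NR-s}\pi_Q(G)$, uniformly.

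    Let $\Gamma_N=\max_ks_k+\frac12\ln N-\ln\pi_Q(G)$. By independence of the codewords,
    \begin{align}
        \Pr[\Gamma_N\le t\mid\X^N]\le\exp\big(-(1-o(1))e^{-t}\big),
    \end{align}
    uniformly for $|G|\le N^{1/10}$ and $|t|\le N^{1/4}/2$. The event that $|G|>N^{1/10}$ or $\Gamma_N<-N^{1/4}/2$ has probability decaying faster than any power of $N$. It contributes $o(1)$ to the mean of the negative part of $\Gamma_N$, because the origin guarantees $\max_ks_k\ge-\|\X^N\|^2/(2D)$. Hence $\liminf\E[\Gamma_N]\ge\gamma$, and some deterministic codebook has
    \begin{align}
        \E[\textstyle\max_ks_k]\ge\gamma-\tfrac12\ln N+\int\varphi_{v_0}\ln\pi_Q-o(1).
    \end{align}
    Let $Q$ be $\cN(0,v-v_1)$ conditioned on larger and larger intervals. The integral then tends to $-c(D)/2$.

    \medskip\noindent\textit{Converse.}
    Take any sequence of codebooks. We apply Lemma~\ref{lem:poisson} with $h(x)=(1-D)(x^2-1)/2$ and $\chi=\min\{-\ln\varphi_v,\Lambda\}$ for a constant $\Lambda$. Let $\mathcal{K}_N$ consist of the words with $|\|\y\|^2/N-(1-D)|\le N^{-1/8}$.

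    Let $\mathcal{T}=\{\x:|\|\x\|-\sqrt N|\le N^{1/3}\}$. Gaussian concentration of the norm gives $\Pr[\X^N\notin\mathcal{T}]\le e^{-c'N^{2/3}}$ for some $c'>0$. Under $\nu_\y$ the norm concentrates at $(\|\y\|^2+ND)^{1/2}$, so $\nu_\y(\mathcal{T})\le e^{-c'N^{3/4}}$ for words outside $\mathcal{K}_N$. Together with Equation~\ref{eq:score}, this proves (a).

    For $k\in\mathcal{K}_N$ we have $v_\y\to v_1$ uniformly. By Equation~\ref{eq:density}, the density of $u_k$ at $u$ is
    \begin{align}
        e^{-NR}e^{-u}\int e^{\chi(G)}\varphi_{v_\y}(B)\,f_N(G-\eta)\,dG,
        \qquad s=u-\tfrac12\ln N-\chi(G).
    \end{align}
    The integral is bounded uniformly in $u$ and $k$, because $\chi$ and $f_N$ are bounded. This proves (b). For bounded $u$, and uniformly in $A$, the integral is at most
    \begin{align}
        \int\frac{\varphi_{v_0}(G)}{\varphi_v(G)}\,\varphi_{v_1}(G-A)\,dG+o(1).
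    \end{align}
    The last integral equals $1$ if $v=v_0$. If $v=v_1$, it equals $\exp(-A^2(v_1-v_0)/(2v_1^2))\le1$. This proves (c).

    Lemma~\ref{lem:poisson} now gives $\E[\max_ks_k]\le\gamma-\frac12\ln N-\int\chi\,\varphi_{v_0}+o(1)$. Letting $\Lambda\to\infty$ completes the proof of Equation~\ref{eq:fixedgoal}.
\end{proof}

The two cases of $c(D)$ correspond to different constructions. For $D\ge1/3$, the random codewords all lie on one sphere. For $D<1/3$, their norms are spread out.

\section{Discussion}

For regular problems we have determined the cost of meeting the constraints of \citet{theis2021} to within $o(1)$ nats per block. Their choice of a Poisson codebook turns out to be optimal at this precision, once the channel being simulated is given a little memory. In particular, lattices, algebraic codes and learned codebooks cannot save a fixed fraction of a bit per block as the block length grows, whatever their computational advantages.

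Our results have several limitations. Condition (R4) fails for finite alphabets. Theorem~\ref{th:achievability} does not use it, but we do not know whether its bound is tight for such sources. Condition (R3) fails when a continuous source has an optimal reconstruction with finite support, and the constant may then be different. Finally, we imposed realism on individual data points and, outside Section~\ref{sec:fixed}, allowed unlimited shared randomness. We have not determined the constant term when the whole reconstructed block must be i.i.d., or for fixed-rate codes under a realism constraint.

\end{document}
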